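\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\title{Convex super-resolution under a separation condition\\ logarithmic in the intrinsic dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

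\begin{abstract}
Total variation minimization recovers a sum of $M$ Dirac measures on the $d$-dimensional torus from all its trigonometric moments of max-degree at most $n$, provided that the product of $n$ and the max-norm separation distance $q$ is large enough.
We show that $nq\ge C+2\log(1+D)$ suffices for arbitrary complex coefficients. Here $C$ is an absolute constant and $D\le\min\{d,\log M\}$ is the exponent that governs the number of nodes in Euclidean balls.
In particular, a separation of order $(\log\log M)/n$ is enough in every dimension.
In terms of $d$ alone, $nq\ge C_\varepsilon+(\frac1{2\pi}+\varepsilon)\log d$ suffices.
Under either condition, the recovery is stable, with constants independent of $d$ and $M$, against noise in the $L^1$-norm of the low-pass data, and Prony's method of order $2n+1$ succeeds.
The proof constructs a Lagrange basis whose Lebesgue constant is exactly one.
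Whether the remaining logarithm is necessary is left open.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Two standard ways to reconstruct finitely many Dirac measures from their low order trigonometric moments are Prony's method and minimization of the total variation norm \cite{CaGa12,CaFe14}.
Guarantees for both are stated in terms of $nq$, where $n$ is the max-degree of the moments and $q$ is the separation distance of the $M$ nodes in the max-norm.
For Prony's method in dimension $d$, Kunis, M\"oller, Peter and von der Ohe \cite{KuMoPeOh18} proved a multivariate version of Ingham's inequality \cite{In36} and deduced that $(n-1)q>3+2\log d$ is sufficient.
Their result was made quantitative in \cite{KuNaSt22}, with a bound on the condition number that grows slightly faster than exponentially in $d$.

The convex approach needs more than linear independence. It asks for a polynomial which interpolates arbitrary signs at the nodes and whose modulus nowhere exceeds one.
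For large $n$, Cand\`es and Fernandez-Granda \cite{CaFe14} constructed such a polynomial if $nq\ge2$ and $d=1$, and for real signs if $nq\ge 2.38$ and $d=2$; they leave the constant for larger $d$ unspecified.
See \cite{Fe16,FeDa18} for a better univariate constant and a converse.
The explicit conditions for general $d$ that we know of grow at least like a power of $d$.
For example, Poon, Keriven and Peyr\'e \cite{PoKePe23}, who also treat random subsampling, use a Euclidean separation of order $d^{1/2}M^{1/4}/n$, and the packing argument for localized kernels in \cite{KuPo07} needs $nq$ to be linear in $d$.
By a different method, Huang and Kakade \cite{HuKa15} recover the nodes from random frequencies whose typical size per coordinate is $\sqrt{\log M}$ divided by the separation.

This raises two questions. Is a logarithmic condition as in \cite{KuMoPeOh18} enough for the convex program? And is it really the dimension of the ambient space that belongs under the logarithm?
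We show that exact and stable convex recovery holds if
\begin{equation}\label{eq:intro}
 nq\ge C+2\log(1+D)\qquad\text{or}\qquad nq\ge C_\varepsilon+\Bigl(\frac1{2\pi}+\varepsilon\Bigr)\log d ,
\end{equation}
where $D\le\min\{d,\log M\}$ is the growth dimension of the nodes, see Definition~\ref{def:D}.
Thus $nq\ge C+2\log\log M$ is sufficient for $M\ge3$ nodes in any dimension.
We use all moments in the cube $\|k\|_\infty\le n$. We do not compute the additive constants, so no improvement is claimed for small $d$, and we do not prove a matching lower bound.

Section~\ref{sec:kernels} contains the new ingredient. Instead of translating one kernel to all nodes, we give each node its own tensor product kernel, with a prescribed double zero in each coordinate where one is needed. The zeros are placed at a local mean of the node set. This leaves the equivalent of only polynomially many coordinates, in terms of $D$, in which the tails of the kernels can add up.
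Section~\ref{sec:interp} turns these kernels into a Lagrange basis with Lebesgue constant one, and Section~\ref{sec:recovery} derives the consequences for total variation minimization, Ingham's inequality and Prony's method.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main results}

The central statement is Theorem~\ref{thm:main}. Its proof combines a packing inequality, a family of univariate kernels and a choice of their zeros, given in Lemmas~\ref{lem:packing}, \ref{lem:kernel} and \ref{lem:means}.
Corollaries~\ref{cor:TV} and \ref{cor:prony} are the resulting recovery guarantees.

\subsection{Preliminaries}\label{sec:prelim}

Let $\T:=\R/\Z$, and let $|x|\in[0,\frac12]$ be the distance of $x\in\T$ to zero.
For $x\in\T^d$ we write $\|x\|_p$ for the $\ell^p$-norm of $(|x_1|,\dots,|x_d|)$.
The span of the functions $\e^{2\pi\ii kx}$ with $k\in\Z^d$, $\|k\|_\infty\le n$, is denoted by $\mathcal T_n$. Its elements are also evaluated at complex points $x+\ii y$ with $x\in\T^d$, $y\in\R^d$.

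We fix $M\ge2$ distinct nodes $t_1,\dots,t_M\in\T^d$ and set
\[
 q:=\min_{j\ne\ell}\|t_j-t_\ell\|_\infty\in(0,\tfrac12],\qquad \dist(x):=\min_j\|x-t_j\|_2 .
\]
The balls $B_j:=\{x:\|x-t_j\|_2<q/2\}$ are pairwise disjoint.
The moments of a complex Borel measure $\nu$ on $\T^d$ are $\hat\nu(k):=\int\e^{-2\pi\ii kx}\dd\nu(x)$.
The measure to be recovered is $\tau:=\sum_j\hat f_j\delta_{t_j}$ with $\hat f_j\in\C\setminus\{0\}$, and the convex program reads
\begin{equation}\label{eq:TV}
 \text{minimize }\|\nu\|_{\TV}\quad\text{subject to}\quad\hat\nu(k)=\hat\tau(k)\ \text{ for all }\|k\|_\infty\le n .
\end{equation}

\begin{definition}\label{def:D}
The \emph{growth dimension} of the nodes is the smallest number $D\ge0$ such that
\[
 \#\{\ell:\|t_\ell-t_j\|_2\le rq\}\le(2r+1)^D\qquad\text{for all $j$ and all }r\ge1 .
\]
We abbreviate $\Delta:=\min\{d,(1+D)^9\}$.
\end{definition}

Comparing volumes of cubes gives $D\le d$, and trivially $D\le\log M/\log3$.
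If the nodes lie in the intersection of $[0,\frac12]^d$ with an affine subspace of dimension $d'$, in any position, then comparing volumes of $d'$-dimensional balls gives $D\le d'$.
By the triangle inequality,
\begin{equation}\label{eq:count}
 \#\{\ell:\|t_\ell-x\|_2\le rq\}\le(4r+1)^D\le(5r)^D\qquad\text{for all }x\in\T^d,\ r\ge1 .
\end{equation}

The decay of our kernels is measured by
\[
 \omega(x):=\min\bigl\{(|x|/q)^2,(|x|/q)^{1/2}\bigr\},\quad x\in\T,\qquad
 \Omega(x):=\sum_{s=1}^d\omega(x_s),\quad x\in\T^d .
\]
The function $v\mapsto\min\{v,v^{1/4}\}$ is concave and vanishes at zero, so it is subadditive. Hence
\begin{equation}\label{eq:Omega}
 \Omega(x)\ge\min\{r^2,\sqrt r\},\qquad r=\|x\|_2/q .
\end{equation}

The construction has two parameters, a fixed $\delta\in(0,\frac1{10}]$ and a real number $a$.
``For large $a$'' always means for all $a\ge a_0$, where $a_0$ depends on $\delta$ only.
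The letter $C$ denotes absolute constants and $C_\delta$ denotes constants depending on $\delta$ only; both may change from line to line.

\subsection{Kernels with prescribed zeros}\label{sec:kernels}

The main lobe and the tail of a univariate kernel will be majorized by
\[
 \chi(x):=\begin{cases}1,&|x|\le\delta q,\\ \frac12,&\delta q<|x|<(1-\delta)q,\\ 0,&\text{otherwise},\end{cases}
 \qquad
 \psi(x):=\begin{cases}\e^{-\omega(x)},&|x|\ge(1-\delta)q,\\ 0,&\text{otherwise}.\end{cases}
\]
The first lemma is an instance of the fact that fractional clique covers multiply under strong products of graphs, which goes back to Shannon \cite{Sh56}.

\begin{lemma}\label{lem:packing}
For all $x\in\T^d$ and $v_1,\dots,v_d\ge0$,
\[
 \sum_{j=1}^M\prod_{s=1}^d(\chi+v_s\psi)(x_s-t_{j,s})\le\prod_{s=1}^d(1+6v_s).
\]
\end{lemma}

\begin{proof}
Regarding intervals as arcs in $\T$, we have
\[
 \chi=\tfrac12\one_{[-\delta q,(1-\delta)q)}+\tfrac12\one_{(-(1-\delta)q,\delta q]},\qquad
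 \psi\le\sum_{r=0}^\infty\e^{-\sqrt r}\bigl(\one_{[rq,(r+1)q)}+\one_{(-(r+1)q,-rq]}\bigr).
\]
Since $\sum_{r\ge0}\e^{-\sqrt r}\le3$, the function $\chi+v_s\psi$ is bounded by a nonnegative combination of indicators of half-open arcs of length $q$, with total weight at most $1+6v_s$.
A Cartesian product of $d$ such arcs contains at most one of the points $x-t_j$.
Expanding the product over $s$ and summing over $j$ gives the claim.
\end{proof}

The univariate kernel is a product of three factors. A Dolph--Chebyshev window \cite{Do46} makes the tail exponentially small in $a$. A product of Fej\'er kernels, in the manner of \cite{In34}, makes it decay. The last factor puts a double zero at a given point $m$, unless $m$ is close to the origin.

\begin{lemma}\label{lem:kernel}
Let $a$ be large and $\kappa:=\e^{-(1-4\delta)a}$. For every $m\in\T$ there is a real, even trigonometric polynomial $\varphi_m$ of degree at most $(\frac a{2\pi}+C_\delta)/q$ such that $\varphi_m(0)=1$, $\varphi_m(x)\ge0$ for $|x|\le\delta q$, and
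\begin{equation}\label{eq:kernel}
 |\varphi_m(x+\ii y)|\le\e^{C(ay/q)^2-3\omega(x)}
 \Bigl(\chi(x)+\kappa\min\Bigl\{1,\frac{|x-m|^2+y^2}{q^2}\Bigr\}\psi(x)\Bigr)
\end{equation}
for all $x\in\T$ and all real $y$ with $|y|\le q/a$.
\end{lemma}

\begin{proof}
\emph{The three factors.}
The polynomial $F_N(x):=\bigl(\frac{\sin\pi Nx}{N\sin\pi x}\bigr)^2$ has degree $N-1$ and takes values in $[0,1]$.
If $N|x|\ge1$, then $F_N(x)\le(2N|x|)^{-2}\le\e^{-1}$.
If $N\ge2$ and $N|x|\le1$, the product formula for the sine gives
\[
 F_N(x)\le\Bigl(\frac{1-N^2|x|^2}{1-|x|^2}\Bigr)^2\le\e^{-2(N^2-1)|x|^2}\le\e^{-N^2|x|^2}.
\]
Put $N_r:=\lceil1/(qr^2)\rceil$ and $F:=\prod_{r\ge1}F_{N_r}^2$. All but finitely many factors equal one, and $F$ has degree at most $\frac{\pi^2}{3q}\le\frac4q$.
For $|x|\le q$ we use the first factor, noting $N_1\ge2$. For $|x|\ge q$ we use the factors with $r\le\sqrt{|x|/q}$, each of which is at most $\e^{-2}$. In both cases we get $0\le F\le\e^{-\omega}$.

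Next let $h:=(1-2\delta)q$, $N:=\lceil a/(2\pi q)\rceil$ and
\[
 P(x):=\frac{T_{2N}(\cos\pi x/\cos\pi h)}{T_{2N}(1/\cos\pi h)},
\]
where $T_{2N}$ is the Chebyshev polynomial. This is an even trigonometric polynomial of degree $N$ with $|P|\le P(0)=1$, and it is positive for $|x|\le h$.
From $1/\cos\pi h\ge\cosh\pi h$ we obtain
\begin{equation}\label{eq:dolph}
 |P(x)|\le\frac1{\cosh(2\pi Nh)}\le2\e^{-(1-2\delta)a},\qquad|x|\ge h .
\end{equation}

Finally, let $G_m:=1$ if $|m|<q/4$. Otherwise let $b:=\lceil1/(4|m|)\rceil\le2/q$ and
\[
 G_m(x):=\Bigl(\frac{\cos2\pi bx-\cos2\pi bm}{1-\cos2\pi bm}\Bigr)^2 .
\]
Since $\frac14\le b|m|\le\frac34$, we have $\cos2\pi bm\le0$ and therefore $0\le G_m\le G_m(0)=1$ on $\T$.

With $\gamma:=\lceil\delta^{-2}\rceil+3$ we define $p:=PF^\gamma$ and $\varphi_m:=p\,G_m$.
All assertions except \eqref{eq:kernel} are now clear.
Both $p$ and $\varphi_m$ are bounded by one on the real line, and for large $a$ their exponential type is at most $\sigma:=2a/q$.

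\emph{The main lobe.}
Let $|x|<(1-\delta)q$. By the choice of $\gamma$,
\[
 |\varphi_m(x)|\le\e^{-\gamma\omega(x)}\le\e^{-3\omega(x)}\chi(x),
\]
and the right-hand side is at least $\e^{-3}/2$.
The entire function $\zeta\mapsto\varphi_m(x+\ii\zeta)\varphi_m(x-\ii\zeta)$ is even and is bounded by $\e^{2\sigma|\zeta|}\le\e^4$ for $|\zeta|\le q/a$.
The Schwarz lemma thus gives
\[
 |\varphi_m(x+\ii y)|^2\le\varphi_m(x)^2+C(ay/q)^2 ,
\]
and \eqref{eq:kernel} follows.

\emph{The tail.}
Let $|x|\ge(1-\delta)q$. Every $x'$ within distance $\delta q$ of $x$ satisfies $|x'|\ge h$ and $|x'|\ge\frac89|x|$, so that $\omega(x')\ge\frac12\omega(x)$. By \eqref{eq:dolph},
\[
 |p(x')|\le\rho:=2\e^{-(1-2\delta)a-\gamma\omega(x)/2}\le1 .
\]
By symmetry and continuity we may assume $y>0$. The function $p(z)\e^{\ii\sigma z}$ is bounded by one in the upper half plane. For large $a$, the harmonic measure of $[x-\delta q,x+\delta q]$ at $x+\ii y$ is at least $1-y/(\delta q)\ge1-\delta$.
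The two-constants theorem yields
\[
 |p(x+\ii y)|\le\e^{\sigma y}\rho^{1-\delta}\le2\e^2\,\e^{-(1-3\delta)a-4\omega(x)} .
\]
Moreover,
\[
 |G_m(x+\ii y)|\le C\min\Bigl\{1,\frac{|x-m|^2+y^2}{q^2}\Bigr\}.
\]
If $|m|<q/4$, this holds because $|x-m|\ge q/2$. Otherwise it holds because the denominator in $G_m$ is at least one, while in the strip $|y|\le q/a$ the function $\cos2\pi bz$ is bounded by $C$ and its derivative by $C/q$.
We multiply the two estimates and absorb the constants into a factor $\e^{\delta a}$. This gives \eqref{eq:kernel}.
\end{proof}

We now choose the zeros. Each node receives a single point $m_j$, which has to be close, in most coordinates, to every $x$ at which the kernel of this node matters. The choice $m_j=t_j$ would achieve this for each $j$ separately. The point of the next lemma is that the exceptional coordinates are the same for all nodes near $x$: the maximum over $j$ stands inside the sum.
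Its proof uses slowly varying exponential weights, a device familiar from the exponential mechanism \cite{McTa07} and related to the partitions of unity in \cite{LeNa05}.

\begin{lemma}\label{lem:means}
Let $R\ge2+D$ and $J(x):=\{j:\|x-t_j\|_2\le Rq\}$. There are points $m_1,\dots,m_M\in\T^d$ such that
\[
 \sum_{s=1}^d\max_{j\in J(x)}|x_s-m_{j,s}|^2\le Cq^2\bigl(R(1+D)\log R\bigr)^2\qquad\text{for all }x\in\T^d ,
\]
where an empty maximum is zero.
\end{lemma}

\begin{proof}
For $x\in\T^d$ define a probability vector $\pi_x$ on the nodes by
\[
 Y_\ell(x):=\frac{\|x-t_\ell\|_2}{Rq},\qquad Z(x):=\sum_{\ell=1}^M\e^{-Y_\ell(x)},\qquad\pi_x(\ell):=\frac{\e^{-Y_\ell(x)}}{Z(x)} .
\]
Let $m_{j,s}$ be a minimizer of $m\mapsto\sum_\ell\pi_{t_j}(\ell)|m-t_{\ell,s}|^2$ on $\T$.

Fix $x$ with $J(x)\ne\emptyset$, so that $Z(x)\ge\e^{-1}$.
For $j\in J(x)$ we have $|Y_\ell(x)-Y_\ell(t_j)|\le1$ for all $\ell$, and hence $\pi_{t_j}\le\e^2\pi_x$.
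The triangle inequality and the minimality of $m_{j,s}$ give
\[
 |x_s-m_{j,s}|^2\le2\sum_\ell\pi_{t_j}(\ell)\bigl(|x_s-t_{\ell,s}|^2+|m_{j,s}-t_{\ell,s}|^2\bigr)
 \le4\e^2\sum_\ell\pi_x(\ell)|x_s-t_{\ell,s}|^2 .
\]
The right-hand side does not depend on $j$. The sum in the lemma is therefore at most $4\e^2R^2q^2\sum_\ell\pi_x(\ell)Y_\ell(x)^2$.

To estimate this second moment, we group the nodes according to $r-1\le Y_\ell(x)<r$. By \eqref{eq:count} and $r^D\e^{-r/4}\le(2R)^D$,
\[
 \sum_\ell\pi_x(\ell)\e^{Y_\ell(x)/2}\le\e\sum_{r=1}^\infty(5rR)^D\e^{-(r-1)/2}\le C(10R^2)^D\le CR^{6D}.
\]
Jensen's inequality for the concave function $v\mapsto\log^2(\e+v)$ now shows
\[
 \sum_\ell\pi_x(\ell)Y_\ell(x)^2\le4\log^2(\e+CR^{6D})\le C\bigl((1+D)\log R\bigr)^2 .\qedhere
\]
\end{proof}

From now on let $R:=(a+D)^3$, take the points $m_j$ from Lemma~\ref{lem:means}, and define
\begin{equation}\label{eq:K}
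 K_j(z):=\prod_{s=1}^d\varphi_{m_{j,s}-t_{j,s}}(z_s-t_{j,s}),\qquad j=1,\dots,M .
\end{equation}
Since every $\varphi_m$ is even, we have $K_j(t_j)=1$ and $\nabla K_j(t_j)=0$.

\begin{lemma}\label{lem:sum}
Let $a$ be large, $\Delta\le\e^{(1-6\delta)a}$ and $\theta:=\e^{-\delta a}$. For every $z=x+\ii y$ with $x\in\T^d$ and $\|y\|_2\le q/a$, there are numbers $w_1,\dots,w_M\ge0$ such that
\[
 |K_j(z)|\le\e^{C(a\|y\|_2/q)^2-2\Omega(x-t_j)}\,w_j,\qquad\sum_{j=1}^Mw_j\le1+C\theta .
\]
If $\|x-t_\ell\|_2\le\delta q$, then in addition $w_\ell=1$, and hence $\sum_{j\ne\ell}w_j\le C\theta$.
\end{lemma}

\begin{proof}
Set
\[
 v_s:=\kappa\min\Bigl\{1,\ q^{-2}\Bigl(y_s^2+\max_{j\in J(x)}|x_s-m_{j,s}|^2\Bigr)\Bigr\}
\]
and
\[
 w_j:=\begin{cases}\prod_{s=1}^d(\chi+v_s\psi)(x_s-t_{j,s}),&j\in J(x),\\[2pt] \e^{-\Omega(x-t_j)},&j\notin J(x).\end{cases}
\]
The bound for $|K_j(z)|$ follows by multiplying the estimates \eqref{eq:kernel}; for $j\notin J(x)$ we use that the bracket in \eqref{eq:kernel} is at most one.
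If $\|x-t_\ell\|_2\le\delta q$, then $\ell\in J(x)$ and every factor of $w_\ell$ equals one.

It remains to bound the sum. Clearly $\sum_sv_s\le\kappa d$. For large $a$, Lemma~\ref{lem:means} also gives
\[
 \sum_sv_s\le\kappa\bigl(1+C(a+D)^8\log^2(a+D)\bigr)\le\kappa(a+D)^9\le\kappa a^9(1+D)^9 .
\]
Together, $\sum_sv_s\le\kappa a^9\Delta\le a^9\e^{-2\delta a}\le\theta$. Lemma~\ref{lem:packing} therefore implies
\[
 \sum_{j\in J(x)}w_j\le\e^{6\theta}\le1+C\theta .
\]
For the other nodes we use \eqref{eq:count} and \eqref{eq:Omega}. Since $D\le R^{1/3}$ and $R\ge a^3$, we obtain for large $a$
\[
 \sum_{j\notin J(x)}w_j\le\sum_{r\ge\lfloor R\rfloor}(5r+5)^D\e^{-\sqrt r}\le\sum_{r\ge\lfloor R\rfloor}\e^{-\sqrt r/2}\le\theta .\qedhere
\]
\end{proof}

\begin{remark}
No fixed tensor product kernel has the diagonal dominance of Lemma~\ref{lem:sum} in the full range of that lemma.
Let $q_0<\frac12$, and let $\varphi$ be any univariate trigonometric polynomial of degree $n$ with $\varphi(0)=1$.
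The extremal property of the Chebyshev polynomials, applied to the real even part of $\varphi$, gives a point $x_0$ with $|x_0|\ge q_0$ and
\[
 |\varphi(x_0)|\ge1/T_{2n}(1/\cos\pi q_0)\ge\exp(-2\pi nq_0/\cos\pi q_0).
\]
Take as nodes the origin and the $d$ coordinate vectors multiplied by $x_0$. At the origin, the moduli of the other $d$ translates of $\varphi\otimes\dots\otimes\varphi$ sum to $d|\varphi(x_0)|$.
This is less than one only if $nq_0>\frac{\cos\pi q_0}{2\pi}\log d$, although there are just $M=d+1$ nodes.
The adapted zeros are what turns $\log M$ into $\log\log M$.
\end{remark}

\subsection{Interpolation with Lebesgue constant one}\label{sec:interp}

Following \cite{CaFe14}, we correct the kernels so that both the values and the gradients at the nodes are exact. The derivatives are controlled by Cauchy's estimate on complex discs, which costs no factor depending on $d$.

\begin{thm}\label{thm:main}
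For every $\varepsilon>0$ there are constants $C_\varepsilon,c_\varepsilon>0$, depending on $\varepsilon$ only, with the following property.
If, in the setting of Section~\ref{sec:prelim},
\begin{equation}\label{eq:cond}
 nq\ge C_\varepsilon+\Bigl(\frac1{2\pi}+\varepsilon\Bigr)\min\bigl\{\log d,\ 9\log(1+D)\bigr\},
\end{equation}
then there are $L_1,\dots,L_M\in\mathcal T_n$ with $L_j(t_\ell)=\delta_{j\ell}$ whose Lebesgue function $\lambda:=\sum_j|L_j|$ satisfies
\begin{align}
 \lambda(x)&\le1-c_\varepsilon\min\bigl\{1,\dist(x)^2/q^2\bigr\},\label{eq:leb}\\
 c_\varepsilon\sum_{j=1}^M|L_j(x)-\one_{B_j}(x)|&\le1-\lambda(x)\label{eq:loc}
\end{align}
for all $x\in\T^d$.
\end{thm}

Since $9(\frac1{2\pi}+0.06)<2$, each of the two conditions in \eqref{eq:intro} implies \eqref{eq:cond}, the first one with $\varepsilon=0.06$.

\begin{proof}
Choose $\delta\in(0,\frac1{10}]$ with $\frac1{2\pi(1-6\delta)}\le\frac1{2\pi}+\varepsilon$, and let $a:=a_0+(1-6\delta)^{-1}\log\Delta$. Here $a_0=a_0(\delta)$ is taken so large that the preceding lemmas and the estimates below apply. Recall that $\theta=\e^{-\delta a}$, so that $a^3\theta$ is as small as we wish.

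\emph{The ansatz.}
With $N_1=\lceil1/q\rceil$, consider the vector-valued function
\[
 S(z):=\Bigl(\frac{\sin2\pi N_1z_s}{2\pi N_1q}\Bigr)_{s=1}^d .
\]
It vanishes at the origin, where its Jacobian is $q^{-1}$ times the identity. For $z=x+\ii y$ with $\|y\|_2\le q/a$, the identity $|\sin(\xi+\ii\eta)|^2=\sin^2\xi+\sinh^2\eta$ gives
\[
 \|S(z)\|_2^2\le\Omega(x)+2a^{-2}\le\e^{2\Omega(x)} .
\]
For $\alpha_j\in\C$ and $\beta_j\in\C^d$ we define
\[
 Q:=\sum_{j=1}^MQ_j,\qquad Q_j(z):=\bigl(\alpha_j+\beta_j\cdot S(z-t_j)\bigr)K_j(z),
\]
and we equip the coefficients with the norm $\|(\alpha,\beta)\|:=\max_j(|\alpha_j|+\|\beta_j\|_2)$.
The max-degree of $Q$ is at most $(\frac a{2\pi}+C_\delta)/q$. Thus $Q\in\mathcal T_n$ if $C_\varepsilon$ in \eqref{eq:cond} is large enough.
By Lemma~\ref{lem:sum},
\begin{equation}\label{eq:Qj}
 |Q_j(z)|\le\|(\alpha,\beta)\|\,\e^{C(a\|y\|_2/q)^2-\Omega(x-t_j)}\,w_j .
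\end{equation}
In particular,
\begin{equation}\label{eq:off}
 |Q-Q_\ell|\le C\theta\,\|(\alpha,\beta)\|\quad\text{on}\quad
 U_\ell:=\{x+\ii y:\|x-t_\ell\|_2\le\delta q,\ \|y\|_2\le q/a\}.
\end{equation}

\emph{The interpolation conditions.}
For every real unit vector $v$, the set $U_\ell$ contains the disc $\{t_\ell+\zeta qv:\zeta\in\C,\ |\zeta|\le1/a\}$.
By \eqref{eq:off} and Cauchy's estimate,
\[
 q\,\|\nabla(Q-Q_\ell)(t_\ell)\|_2\le Ca\theta\,\|(\alpha,\beta)\| .
\]
On the other hand, $Q_\ell(t_\ell)=\alpha_\ell$ and $q\nabla Q_\ell(t_\ell)=\beta_\ell$.
The linear map $(\alpha,\beta)\mapsto(Q(t_\ell),q\nabla Q(t_\ell))_{\ell=1}^M$ therefore differs from the identity by at most $Ca\theta\le\frac12$ in operator norm.
Hence every $u\in\C^M$ determines unique coefficients with
\[
 Q(t_\ell)=u_\ell,\qquad\nabla Q(t_\ell)=0,\qquad\ell=1,\dots,M .
\]
This $Q$ depends linearly on $u$, and we define $L_j$ by $Q=\sum_ju_jL_j$.
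For the rest of the proof let $\|u\|_\infty\le1$. The Neumann series then gives
\begin{equation}\label{eq:coeff}
 \|(\alpha-u,\beta)\|\le Ca\theta .
\end{equation}

\emph{Near a node.}
Let $r:=\|x-t_\ell\|_2/q\le\delta$. The polynomial $E:=Q-u_\ell K_\ell$ and its gradient vanish at $t_\ell$.
We have $|E|\le Ca\theta$ on $U_\ell$, by \eqref{eq:off}, \eqref{eq:coeff}, and \eqref{eq:Qj} applied to the coefficients $(\alpha-u,\beta)$.
It follows that
\[
 |E(x)|\le Ca^3\theta\,r^2\le r^2 .
\]
Indeed, for $r\le1/a$ this is the Schwarz lemma on the disc through $x$, and for $1/a\le r\le\delta$ it is immediate.
Taking the supremum over $u$, we obtain
\[
 \sum_{j=1}^M|L_j(x)-\delta_{j\ell}K_\ell(x)|\le r^2 .
\]
Lemma~\ref{lem:kernel} gives $0\le K_\ell(x)\le\e^{-3r^2}\le1-2r^2$. Consequently $\lambda(x)\le K_\ell(x)+r^2\le1-r^2$, and
\[
 \sum_{j=1}^M|L_j(x)-\one_{B_j}(x)|\le1-K_\ell(x)+r^2\le1-\lambda(x)+2r^2\le3\bigl(1-\lambda(x)\bigr).
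\]

\emph{Away from the nodes.}
Let $\dist(x)\ge\delta q$. Then $\Omega(x-t_j)\ge\delta^2$ for all $j$, by \eqref{eq:Omega}.
We use \eqref{eq:Qj} with $y=0$, \eqref{eq:coeff} and Lemma~\ref{lem:sum}, and take the supremum over $u$ to get
\[
 \lambda(x)\le(1+Ca\theta)(1+C\theta)\,\e^{-\delta^2}\le1-\delta^2/2 .
\]
In this region $\sum_j|L_j(x)-\one_{B_j}(x)|\le2$.
Thus \eqref{eq:leb} and \eqref{eq:loc} hold everywhere with $c_\varepsilon:=\delta^2/4$.
\end{proof}

\subsection{Total variation minimization and Prony's method}\label{sec:recovery}

We measure errors in the data by the seminorm
\[
 \|\nu\|_n:=\sup\Bigl\{\Bigl|\int p\dd\nu\Bigr|:p\in\mathcal T_n,\ \max_{\T^d}|p|\le1\Bigr\},
\]
which depends only on the observed moments. It satisfies
\begin{equation}\label{eq:norms}
 \|\nu\|_n\le\int_{\T^d}\Bigl|\sum_{\|k\|_\infty\le n}\hat\nu(k)\e^{2\pi\ii kx}\Bigr|\dd x
 \le\Bigl(\sum_{\|k\|_\infty\le n}|\hat\nu(k)|^2\Bigr)^{1/2},
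\end{equation}
and so it covers the $L^1$ noise model of \cite{CaFe13}.
Error bounds of the following form are known for $d=1$, see \cite{Fe13,AzCaGa15}. Here the constants depend neither on $d$ nor on $M$.

\begin{corollary}\label{cor:TV}
Assume \eqref{eq:cond}. Then $\tau$ is the unique solution of \eqref{eq:TV}.
More generally, let $\eta\ge0$, and let $\nu$ be a complex measure with $\|\nu\|_{\TV}\le\|\tau\|_{\TV}+\eta$ and $\|\nu-\tau\|_n\le\eta$. Then
\[
 \int\min\Bigl\{1,\frac{\dist(x)^2}{q^2}\Bigr\}\dd|\nu|(x)\le\frac{2\eta}{c_\varepsilon},\qquad
 \sum_{j=1}^M|\nu(B_j)-\hat f_j|\le\eta+\frac{2\eta}{c_\varepsilon} .
\]
\end{corollary}

\begin{proof}
Since $\lambda\le1$, we have
\begin{equation}\label{eq:dual}
 \sum_j\Bigl|\int L_j\dd\nu-\hat f_j\Bigr|=\sup_{\|u\|_\infty\le1}\Bigl|\int\sum_ju_jL_j\dd(\nu-\tau)\Bigr|\le\|\nu-\tau\|_n .
\end{equation}
Hence $\int\lambda\dd|\nu|\ge\|\tau\|_{\TV}-\eta$, and therefore $\int(1-\lambda)\dd|\nu|\le2\eta$.
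The first estimate now follows from \eqref{eq:leb}, and the second from \eqref{eq:loc} and \eqref{eq:dual}.
For $\eta=0$, the first estimate shows that $\nu$ is carried by the nodes, and the second then gives $\nu=\tau$.
\end{proof}

In particular, suppose that the data are perturbed by at most $\eta/2$ in one of the three norms in \eqref{eq:norms}. Then the corollary applies to every measure of least total variation among those that fit the data up to $\eta/2$ in that norm.

For Prony's method, let $z_j:=(\e^{-2\pi\ii t_{j,s}})_{s=1}^d$ and
\[
 A_N:=(z_j^k)_{j=1,\dots,M;\ k\in\{0,\dots,N\}^d},\qquad
 \mathbf T_N:=A_N^*\diag(\hat f_j)A_N=\bigl(\hat\tau(k'-k)\bigr)_{k,k'\in\{0,\dots,N\}^d}.
\]
Vectors in $\ker\mathbf T_N$ are read as polynomials of max-degree $N$, and $V(\ker\mathbf T_N)\subset\C^d$ is their common zero set.
It is shown in \cite[Theorem 2.8 and the proof of Corollary 2.10]{KuMoPeOh18} that $\rank A_N=M$ implies $V(\ker\mathbf T_{N+1})=\{z_1,\dots,z_M\}$.

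\begin{corollary}\label{cor:prony}
Assume \eqref{eq:cond}. Then the Ingham inequality
\[
 \sum_{\|k\|_\infty\le n}\Bigl|\sum_{j=1}^M\hat f_j\e^{-2\pi\ii kt_j}\Bigr|^2\ge\Bigl(\sum_{j=1}^M|\hat f_j|\Bigr)^2
\]
holds, $\rank A_{2n}=M$, and $V(\ker\mathbf T_{2n+1})=\{z_1,\dots,z_M\}$.
\end{corollary}

\begin{proof}
The inequality follows from \eqref{eq:dual} with $\nu=0$ and \eqref{eq:norms}.
Each function $\e^{-2\pi\ii n(x_1+\dots+x_d)}L_j(x)$ is a polynomial of max-degree at most $2n$ in the variables $\e^{-2\pi\ii x_s}$, and $t_j$ is the only node at which it does not vanish.
Thus $\rank A_{2n}=M$, and the quoted result gives the last claim.
\end{proof}

\begin{remark}
Some lower bound on $nq$ is necessary, as equispaced nodes on a coordinate axis show. We do not know whether it has to grow with $D$, either for \eqref{eq:TV} or for the rank of $A_n$.
Cartesian products cannot decide this question. Tensor products of the bases from Theorem~\ref{thm:main} again have Lebesgue constant one, so a product of node sets needs no higher degree than its factors.
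\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Summary}

Nodes with max-norm separation $q$ and growth dimension $D$ admit trigonometric interpolation with Lebesgue constant one at max-degree $O(q^{-1}\log(2+D))$.
At this order of moments, total variation minimization is exact and stable for all coefficients, and Prony's method succeeds.
The logarithmic condition known for Prony's method thus extends to the convex program. For both methods the ambient dimension can be replaced by the dimension of the node set, and in particular by the logarithm of the number of nodes.
It remains open whether an absolute lower bound on $nq$ suffices for all node sets.

\begin{thebibliography}{99}
\small

\bibitem{AzCaGa15}
J.-M. Aza\"is, Y. de Castro, and F. Gamboa.
Spike detection from inaccurate samplings.
\emph{Appl. Comput. Harmon. Anal.}, 38:177--195, 2015.

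\bibitem{CaFe13}
E. J. Cand\`es and C. Fernandez-Granda.
Super-resolution from noisy data.
\emph{J. Fourier Anal. Appl.}, 19:1229--1254, 2013.

\bibitem{CaFe14}
E. J. Cand\`es and C. Fernandez-Granda.
Towards a mathematical theory of super-resolution.
\emph{Comm. Pure Appl. Math.}, 67:906--956, 2014.

\bibitem{CaGa12}
Y. de Castro and F. Gamboa.
Exact reconstruction using Beurling minimal extrapolation.
\emph{J. Math. Anal. Appl.}, 395:336--354, 2012.

\bibitem{Do46}
C. L. Dolph.
A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level.
\emph{Proc. IRE}, 34:335--348, 1946.

\bibitem{Fe13}
C. Fernandez-Granda.
Support detection in super-resolution.
arXiv:1302.3921, 2013.

\bibitem{Fe16}
C. Fernandez-Granda.
Super-resolution of point sources via convex programming.
\emph{Inf. Inference}, 5:251--303, 2016.

\bibitem{FeDa18}
M. Ferreira Da Costa and W. Dai.
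A tight converse to the spectral resolution limit via convex programming.
arXiv:1801.04761, 2018.

\bibitem{HuKa15}
Q. Huang and S. M. Kakade.
Super-resolution off the grid.
In \emph{Advances in Neural Information Processing Systems 28}, 2015.

\bibitem{In34}
A. E. Ingham.
A note on Fourier transforms.
\emph{J. London Math. Soc.}, 9:29--32, 1934.

\bibitem{In36}
A. E. Ingham.
Some trigonometrical inequalities with applications to the theory of series.
\emph{Math. Z.}, 41:367--379, 1936.

\bibitem{KuMoPeOh18}
S. Kunis, H. M. M\"oller, T. Peter, and U. von der Ohe.
Prony's method under an almost sharp multivariate Ingham inequality.
\emph{J. Fourier Anal. Appl.}, 24:1306--1318, 2018. arXiv:1705.11017.

\bibitem{KuNaSt22}
S. Kunis, D. Nagel, and A. Strotmann.
Multivariate Vandermonde matrices with separated nodes on the unit circle are stable.
\emph{Appl. Comput. Harmon. Anal.}, 58, 2022. arXiv:2103.08167.

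\bibitem{KuPo07}
S. Kunis and D. Potts.
Stability results for scattered data interpolation by trigonometric polynomials.
\emph{SIAM J. Sci. Comput.}, 29:1403--1419, 2007.

\bibitem{LeNa05}
J. R. Lee and A. Naor.
Extending Lipschitz functions via random metric partitions.
\emph{Invent. Math.}, 160:59--95, 2005.

\bibitem{McTa07}
F. McSherry and K. Talwar.
Mechanism design via differential privacy.
In \emph{Proc. 48th IEEE Symposium on Foundations of Computer Science}, pages 94--103, 2007.

\bibitem{PoKePe23}
C. Poon, N. Keriven, and G. Peyr\'e.
The geometry of off-the-grid compressed sensing.
\emph{Found. Comput. Math.}, 23:241--327, 2023.

\bibitem{Sh56}
C. E. Shannon.
The zero error capacity of a noisy channel.
\emph{IRE Trans. Inform. Theory}, 2(3):8--19, 1956.

\end{thebibliography}
\end{document}
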